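# Wavelet Estimators of Density Derivatives for Locally Dominated Ergodic Continuous Time Processes: Rates without the Markov Property or a Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated mean square error (IMSE), on a compact cube, of wavelet estimators of a partial derivative $\partial^\beta f$ of the marginal density of a stationary ergodic process in $\mathbb R^d$. The process need not be Markov and may mix arbitrarily slowly. We assume that, whenever it lies in a neighbourhood $D$ of the cube, the conditional law of its future after a fixed delay has an $L^2$-bounded density with respect to the stationary law. Let $f$ be bounded on $D$ with Besov smoothness $(s,p,q)$, $p\ge2$, $s>|\beta|$, and let $\kappa\in[0,d)$ be a small-ball exponent of the paths. We prove that, up to a single random scalar factor, the linear estimator attains the minimax rate $T^{-\rho}$, where $\rho=2(s-|\beta|)/(2s+d-\kappa)$. For a nonzero target, the IMSE itself is $O(T^{-\rho})$ if and only if the probability of spending no time in $D$ during $[0,T]$ is $O(T^{-\rho})$. On an explicit range of $(s,\kappa)$, a data-driven estimator has the same properties without logarithmic loss. The results cover stochastic differential equations with bounded drift and infinite, square-integrable memory. They correct and sharpen a theorem of Didi and Bouzebda.

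**Keywords:** density derivatives; ergodicity; wavelets; occupation time; infinite memory; minimax rates

**MSC:** 62G07; 62G20; 62M09; 60G10

## 1. Introduction

Derivatives of a density enter the search for modes and ridges and, through the logarithmic derivative, filtering. Their estimation by wavelets goes back to Prakasa Rao [2]; see [3] for $\beta$-mixing data. When a path is observed on $[0,T]$, two features govern the error: how fast the path leaves small balls, and how fast the process forgets its past.

The first feature is well understood. It produces the parametric rates of [4,5], the intermediate rates of [6], and the squared-error rate $T^{-2s/(2s+d-2)}$ for diffusions in dimension $d\ge3$ [7,8]. Dexheimer, Strauch and Trottner [9] extended the last rate to Markov processes with a heat kernel bound. All these works assume a speed of forgetting. For instance, [9] requires either exponential $\beta$-mixing or local convergence of the transition densities at an integrable speed.

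Didi and Bouzebda [1] proposed to replace such assumptions by ergodicity. Their Theorem 1 states an IMSE of order $T^{-2(s-|\beta|)/(2s+1)}$, assuming smoothness and the convergence of time averages of conditional densities. However, the ergodic theorem has no speed [10], and that statement needs a further hypothesis. Example 2 below is a smooth diffusion that satisfies its assumptions and has IMSE at least $c/\log T$.

We determine when a polynomial rate does hold, under a local domination condition that imposes no speed of mixing. Under the assumptions of Section 3, we prove the following.

- Slow ergodic convergence affects the estimator only through one scalar, the fraction of time spent in $D$ (Theorem 1).
- The IMSE has the order $T^{-\rho}$ found for finitely dependent processes exactly when the probability of avoiding $D$ is $O(T^{-\rho})$, provided the target is nonzero (Theorem 2).
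- No estimator removes the avoidance probability from the worst-case risk, and $T^{-\rho}$ is the minimax rate when $p\ge2$ (Theorem 3).
- On an explicit range of parameters, the resolution levels can be selected from the data (Theorem 4). Choosing the smoothing parameter is the main question left open in [1].

The closest earlier idea is to normalise by the number of visits to a set. It was used for kernel estimators of Harris recurrent Markov processes in [11–13]. Hitting times were related to the speed of ergodic averages of scalar diffusions in [14]. Those works rely on regeneration, which is not assumed here. Our proof combines weights in the style of Neveu [15] with the doubling of variances used by Ibragimov [16] and Peligrad and Utev [17]. The argument for tail triviality is a local version of the zero-one laws surveyed in [18].

Section 2 defines the estimator, and Section 3 contains the main results. Section 4 verifies the hypotheses in examples, and Section 5 treats the logarithmic derivative. Section 6 concludes. The proofs are in Section 7.

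### Notation

The Euclidean norm is $|\cdot|$, and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. We fix a multi-index $\beta$ of order $b=|\beta|$, a bounded open set $D\subset\mathbb R^d$, and a compact cube $K\subset D$. The norm of $L^2(K)$ is $\|\cdot\|_K$. Constants $c,C>0$ may depend on the process, but not on $T$ or on the resolution level.

## 2. Mathematical Background

### 2.1. Besov Spaces

Let $\phi_{j,k}$ and $\psi_{i,j,k}$ be compactly supported orthonormal scaling functions and wavelets of class $C^r$. Call such a function *active* if its support meets $K$. Fix $m_0\ge0$ such that all active functions of level at least $m_0$ are supported in $D$.

For $1\le p,q\le\infty$, put
$$s'=s-d(1/p-1/2)^+ .$$
Suppose that $b<s'\le s<r$ and that $f$ agrees on $D$ with an element of the Besov space $B_{s,p,q}$. The wavelet characterisation of that space [19] and Hölder's inequality give
$$\sum_{\psi_{i,j,k}\ \mathrm{active}}\Big(\int\psi_{i,j,k}\,\partial^\beta f\Big)^2\le C\,2^{-2j(s'-b)},\qquad j\ge m_0.\tag{1}$$

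### 2.2. Linear Wavelet Estimator

Let $(X_t)_{t\in\mathbb R}$ be a measurable, strictly stationary, ergodic process with marginal density $f$, observed on $[0,T]$. The estimator of [1] is
$$\hat f^{\beta}_{T,m}=\sum_k\hat a_{m,k}\phi_{m,k},\qquad \hat a_{m,k}=\frac{(-1)^b}{T}\int_0^T(\partial^\beta\phi_{m,k})(X_t)\,dt .$$
Only active functions contribute on $K$.

## 3. Assumptions and Main Results

Let $\mathcal F_t$ and $\mathcal G_t$ be the completed $\sigma$-fields generated by $(X_u)_{u\le t}$ and $(X_u)_{u\ge t}$. We assume the following, for some $L\ge1$, $\delta>0$ and $\kappa\in[0,d)$.

**(H.1)** The density $f$ is bounded on $D$, and $\pi_D=\mathbb P(X_0\in D)>0$. On $D$, it agrees with an element of $B_{s,p,q}$, where $b<s'\le s<r$.

**(H.2)** (Local domination.) For every $\xi\in L^2(\mathcal G_\delta)$,
$$|\mathbb E[\xi\mid\mathcal F_0]|\le L\|\xi\|_2\quad\text{a.s. on }\{X_0\in D\}.$$

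**(H.3)** For every $h>0$,
$$\mathbb E\Big[\int_0^1\mathbb 1\{X_t\in D,\ |X_t-X_0|\le h\}\,dt\ \Big|\ \mathcal F_0\Big]\le Lh^\kappa\quad\text{a.s. on }\{X_0\in D\}.$$

Condition (H.3) always holds with $\kappa=0$. It is also enough that (H.2) and (H.3) both hold for the reversed process $(X_{-t})$, since our estimators are unchanged when the observed path is reversed.

Define
$$A_t=\int_0^t\mathbb 1_D(X_u)\,du,\qquad Z_T=\frac{A_T}{T\pi_D},\qquad Q(T)=\mathbb P(A_T=0),$$
and
$$\rho=\frac{2(s'-b)}{2s'+d-\kappa}\in(0,1).$$
By ergodicity, $Z_T\to1$. We write $\hat f_T^\beta$ for the estimator with a level $m\ge m_0$ such that $2^m\asymp T^{1/(2s'+d-\kappa)}$.

**Theorem 1.** *Assume (H.1)–(H.3). For every $\varepsilon>0$ there is $C$ such that, for all $T\ge1$ and $m\ge m_0$,*
$$\mathbb E\|\hat f^\beta_{T,m}-Z_T\,\partial^\beta f\|_K^2\le C\Big(2^{-2m(s'-b)}+2^{2mb}\,\frac{2^{m(d-\kappa)}+T^\varepsilon}{T}\Big).$$
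*In particular,*
$$\mathbb E\|\hat f^\beta_T-Z_T\,\partial^\beta f\|_K^2=O(T^{-\rho}).\tag{2}$$

**Theorem 2.** *Assume (H.1)–(H.3). For every $a\in(0,1)$ there is $C$ such that, for $T\ge1$,*
$$\|\partial^\beta f\|_K^2\,Q(T)\le\mathbb E\|\hat f_T^\beta-\partial^\beta f\|_K^2\le CT^{-\rho}+CT^{-a}\Big(1+\sup_{0<t\le T}t^aQ(t)\Big).$$
*Consequently, if $\|\partial^\beta f\|_K>0$, then*
$$\mathbb E\|\hat f_T^\beta-\partial^\beta f\|_K^2=O(T^{-\rho})\quad\Longleftrightarrow\quad Q(T)=O(T^{-\rho}).\tag{3}$$

In the next result, an estimator is any measurable function of the observed path, where paths that agree at almost all times are identified. A process is *1-dependent* if $\mathcal F_0$ and $\mathcal G_1$ are independent. Such a process is ergodic and satisfies (H.2).

**Theorem 3.**

*(i) Let $X$ satisfy (H.1)–(H.3), with $\|\partial^\beta f\|_K>0$. There are $c>0$ and a second process satisfying them with the same $s,p,q,\kappa$ such that, for every $T$, every estimator has IMSE at least $cQ(T)$ under one of the two processes.*

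*(ii) Let $D=(0,1)^d$, $K=[1/4,3/4]^d$ and $p\ge2$. Consider the stationary 1-dependent processes satisfying (H.1) and (H.3), with $\pi_D\ge1/2$ and with $\sup_Df$ and the Besov norm at most $L$. If $L$ is large enough, the minimax IMSE over this class is of exact order $T^{-\rho}$.*

**Remark 1.** For $p\ge2$, the exponent $\rho$ equals the one stated in [1] when $d-\kappa=1$, and is larger when $d-\kappa<1$. For $p<2$, the replacement of $s$ by $s'$ is the usual limitation of linear estimators [20], and we do not claim optimality among all estimators.

### 3.1. Data-Driven Choice of the Levels

We keep or discard whole levels, as in [21]. The noise is measured by splitting the path into two parts that spend the same time in $D$.

Let $t^*$ be the first $t\ge0$ with $A_t=A_T/2$. Let $G_j$ be the vector of functions $(-1)^b2^{-jb}\partial^\beta\psi_{i,j,k}$, indexed by the active wavelets of level $j$. Fix $\varepsilon\in(0,1)$ and put
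$$Y_j^\pm=\frac1T\Big(\int_0^{t^*}\pm\int_{t^*}^T\Big)G_j(X_t)\,dt,\qquad\lambda_j=\frac{(\log T)^2}{T}\big(T^{(1+\varepsilon)/2}+2^{jd/2}\big).$$
A level $j$ with $m_0\le j\le2\log_2T$ is *kept* if
$$|Y_j^+|>2|Y_j^-|+\lambda_j .$$
Let $\tilde f_T^\beta$ be $\hat f^\beta_{T,m_0}$ plus the active wavelets of the kept levels, with coefficient vectors $2^{jb}Y_j^+$. This estimator does not use $s,p,q,\kappa,\delta$ or $L$.

**Theorem 4.** *Assume (H.1)–(H.3), with $s'>\kappa-d/2$ and $\varepsilon<(d-\kappa)/(2s'+d-\kappa)$. Then (2) holds for $\tilde f_T^\beta$. If $\|\partial^\beta f\|_K>0$, so does (3).*

## 4. Comments on Hypotheses

Condition (H.2) constrains the conditional law only at times when the process is in $D$. It allows both infinite memory and very long excursions.

**Proposition 1.** *Let $X$ be a stationary solution of*
$$dX_t=\mu\big((X_{t+u})_{u\le0}\big)\,dt+dW_t,$$
*where $W$ is an $(\mathcal F_t)$-Brownian motion and $\mu$ is a bounded Borel functional. Let $v(t)$ be the supremum of $|\mu(x)-\mu(y)|$ over pairs of paths that agree on $[-t,0]$. If $\int_0^\infty v(t)^2dt<\infty$, then (H.2) and (H.3) hold for every bounded open $D$ with $\pi_D>0$ and every $\kappa\in[0,2]$ with $\kappa<d$.*

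Thus $v(t)=O(t^{-\alpha})$ with $\alpha>1/2$ is enough. The condition is the continuous time analogue of the square summability of Johansson and Öberg [22].

For Markov processes, it suffices to bound the one-point conditional densities considered in [1].

**Proposition 2.** *Let $X$ be Markov, with transition density $p_t(y,x)$ from $y$ to $x$.*

*(i) If $\int p_\delta(y,x)^2f(y)\,dy\le L^2f(x)^2$ for almost every $x\in D$, the reversed process satisfies (H.2).*

*(ii) Suppose that $c\le f\le C$ on $D$ and that, for some $\alpha>0$, $p_t(y,x)\le Ct^{-d/\alpha}$ for $t\le1$, $y\in\mathbb R^d$ and $x\in D$. Then the reversed process satisfies (H.2) and (H.3) for every $\kappa\in[0,\alpha]$ with $\kappa<d$.*

The first two examples use the ergodic Langevin diffusion $dX_t=\frac12\nabla\log f(X_t)\,dt+dW_t$, with $D=\{|x|<2\}$. The drift is bounded in both, so Proposition 1 applies.

**Example 1.** Let $f$ be a positive $C^1$ density satisfying (H.1), with $f(x)=c|x|^{-d-\nu}$ for $|x|\ge1$. Outside the unit ball, $|X|$ is a Bessel process of dimension $-\nu$. Started at $R$, that Bessel process reaches zero at a time distributed as $R^2/(2\Gamma)$, where $\Gamma$ is a gamma variable of shape $1+\nu/2$ [23]. Taking $\Gamma$ independent of $X_0$, we get
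$$Q(T)\le\mathbb P(|X_0|^2\ge2T\Gamma)\le CT^{-\nu/2}.$$
By scaling, a path started beyond radius $4\sqrt T$, with $T\ge1$, avoids $D$ on $[0,T]$ with probability bounded below. Hence $Q(T)\asymp T^{-\nu/2}$.

For a nonzero target, the IMSE is therefore $O(T^{-\rho})$ if and only if $\nu\ge2\rho$. This includes values $\nu<2$. For those, $T\operatorname{Var}Z_T\ge TQ(T)\to\infty$. So the strong mixing coefficients are not integrable, and neither long-time assumption of [9] holds.

**Example 2.** Take $f(x)=c(2+|x|^2)^{-d/2}\log^{-2}(2+|x|^2)$. This density and its derivatives lie in every $B_{s,p,q}$. The transition density at a fixed lag is bounded, so the ergodic theorem gives condition (C.1) of [1]. All hypotheses of [1, Theorem 1] thus hold.

Since the drift is bounded, $Q(T)\ge c\,\mathbb P(|X_0|>CT)\ge c/\log T$ for large $T$. Also $\|\partial^\beta f\|_K>0$, because $f$ is analytic, integrable and nonzero. The estimator vanishes on $K$ when $A_T=0$, so its IMSE is at least $c/\log T$ at every level $m\ge m_0$. The conclusion of [1, Theorem 1] fails, whereas (2) holds. Heavier tails make $Q$ decrease arbitrarily slowly.

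**Example 3.** Condition (H.2) cannot be dropped from Theorem 1. Let $X'$ be the process of Example 2, and let $X''$ be an independent stationary Ornstein–Uhlenbeck process with density $f_0$. For a unit vector $e$, put
$$X_t=X''_t+e\,\mathbb 1\{\langle e,X'_t\rangle>0\}.$$
This process is ergodic and satisfies (H.1), and (H.3) with $\kappa=0$. Its conditional densities at a fixed lag are Gaussian mixtures with bounded derivatives.

With probability at least $c/\log T$, the indicator vanishes throughout $[0,T]$. On this event, which is independent of $X''$, the estimator equals the one built from $X''$. The latter converges to $\partial^\beta f_0$, by Proposition 2 and Theorem 1. On $K$, this limit is not a multiple of $\partial^\beta f=\frac12\partial^\beta(f_0+f_0(\cdot-e))$. So the left side of (2) is at least $c/\log T$.

## 5. Application to the Logarithmic Derivative

The factor $Z_T$ cancels in ratios. Hence $\nabla\log f$ can be estimated at a polynomial rate however slowly $Q$ decreases.

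**Corollary 1.** *Assume (H.1)–(H.3), $s'>b+d/2$ and $\inf_Kf>0$. Then, with no condition on $Q$,*
$$\Big\|\frac{\hat f_T^\beta}{\hat f_T^0}-\frac{\partial^\beta f}{f}\Big\|_K=O_{\mathbb P}(T^{-\rho/2}).$$

## 6. Concluding Remarks

Under (H.1)–(H.3), the only obstruction to the rate $T^{-\rho}$ is that the path may fail to enter the region of interest. Neither a mixing rate nor the Markov property is needed.

Condition (H.2) is an addition to the hypotheses of [1], and Example 3 shows that some addition is necessary. The constants in Theorems 1, 2 and 4 depend on the process. The sup-norm results of [9] and the anisotropic results of [8] are not contained in ours. We have not treated the endpoint $\kappa=d$ or optimal nonlinear estimation for $p<2$.

## 7. Proofs

We may assume that (H.2) and (H.3) hold in the forward direction. Let $(U_t)$ be the group of time shifts on $L^2(\mathcal F_\infty)$. A measurable stationary process is continuous in probability, so this space is separable and the group is strongly continuous. By stationarity, (H.2) and (H.3) hold at every fixed time.

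For an interval $J$, write $A(J)=\int_J\mathbb 1_D(X_u)\,du$ and $H(J)=\mathbb 1\{A(J)>0\}$. Put
$$w_u=e^{-A_u}\mathbb 1_D(X_u),\qquad\text{so that}\qquad\int_0^tw_u\,du=1-e^{-A_t}\le1.$$
Let $L_0^2(\mathcal G_\ell)$ denote the centred elements of $L^2(\mathcal G_\ell)$, and set $\mathsf E_D\xi=\mathbb 1_D(X_0)\,\mathbb E[\xi\mid\mathcal F_0]$.

**Lemma 1.** *For $\ell\ge\delta$ there are random variables $0\le\Theta_\ell\le L$ such that $|\mathsf E_D\xi|\le\Theta_\ell\|\xi\|_2$ a.s. for each $\xi\in L^2_0(\mathcal G_\ell)$, and*
$$\eta_\ell^2:=\int_0^\infty\mathbb E\big[w_u(U_u\Theta_\ell)^2\big]du\longrightarrow0\qquad(\ell\to\infty).$$

**Proof.** We first show that $\mathcal T=\bigcap_t\mathcal G_t$ is trivial. Let $B\in\mathcal T$ with $\mathbb P(B)>0$. By (H.2), $\mathbb P(B\mid\mathcal F_t)\le L\,\mathbb P(B)^{1/2}$ on $\{X_t\in D\}$. Since $\mathbb P(B\mid\mathcal F_t)\to\mathbb 1_B$ in $L^1$,
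$$\mathbb P(B,\,X_t\in D)\le L\,\mathbb P(B)^{1/2}\,\mathbb P(B,\,X_t\in D)+o(1).$$
The Cesàro limit of $\mathbb P(B,X_t\in D)$ is $\mathbb P(B)\pi_D>0$, so $\mathbb P(B)\ge L^{-2}$.

Thus $\mathcal T$ is generated by finitely many atoms, which the shifts permute. A homomorphism from $\mathbb R$ to a finite group is trivial. Every atom is therefore invariant, and ergodicity makes $\mathcal T$ trivial.

Take an orthonormal basis $(\xi_i)$ of $L_0^2(\mathcal G_\ell)$ and put $\Theta_\ell^2=\sum_i(\mathsf E_D\xi_i)^2$. Applying (H.2) to finite rational combinations of the $\xi_i$ gives $\Theta_\ell\le L$. The Cauchy–Schwarz inequality gives $|\mathsf E_D\xi|\le\Theta_\ell\|\xi\|_2$.

In particular, $\mathsf E_D$ is a Hilbert–Schmidt operator on $L_0^2(\mathcal G_\delta)$. The projections $\Pi_\ell$ onto $L_0^2(\mathcal G_\ell)$ tend strongly to zero, because $\mathcal T$ is trivial. Hence $\mathbb E\Theta_\ell^2=\|\Pi_\ell\mathsf E_D^*\|_{HS}^2\to0$. The integrand defining $\eta_\ell^2$ therefore tends to zero. It is dominated by the integrable function $L^2\mathbb Ew_u$. ∎

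**Lemma 2.** *There is an integer $\ell_0$ such that, for every interval $J=[x,y]$,*
$$\mathbb E\big[H(J)\,e^{-A([x,y+\ell_0])}\mid\mathcal F_x\big]\le\tfrac12\,\mathbb E[H(J)\mid\mathcal F_x].\tag{4}$$
*With $H_n=H([n,n+1])$, for every integer $k\ge0$,*
$$\mathbb E\Big[\sum_{n\ge k}e^{-A_n}H_n\ \Big|\ \mathcal F_k\Big]\le2(\ell_0+1).\tag{5}$$

**Proof.** By ergodicity, we can choose an integer $\ell_0>\delta$ with $L\|e^{-A_{\ell_0-\delta}}\|_2\le1/2$. For $\lambda>0$,
$$\big(1-e^{-\lambda A(J)}\big)e^{-A([x,y+\ell_0])}\le\int_J\lambda e^{-\lambda A([x,u])}\,\mathbb 1_D(X_u)\,e^{-A([u+\delta,u+\ell_0])}\,du.$$
By (H.2), the conditional mean of the last factor given $\mathcal F_u$ is at most $1/2$ on $\{X_u\in D\}$. So the conditional mean of the right side given $\mathcal F_x$ is at most $\frac12\mathbb E[1-e^{-\lambda A(J)}\mid\mathcal F_x]$. Letting $\lambda\to\infty$ gives (4).

It follows that
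$$\tfrac12\mathbb E[e^{-A_n}H_n\mid\mathcal F_n]\le\mathbb E[e^{-A_n}-e^{-A_{n+1+\ell_0}}\mid\mathcal F_n].$$
Condition on $\mathcal F_k$ and sum over $n\ge k$. The right side telescopes, which gives (5). ∎

For a bounded vector-valued Borel function $g$ with $\mathbb Eg(X_0)=0$, set
$$S_t=\int_0^tg(X_v)\,dv,\qquad V(t)=\sup_{u\le t}\|S_u\|_2,\qquad\sigma(t)=\sup_{u\le t,\ |e|=1}\|\langle e,S_u\rangle\|_2.$$
Fix $\ell\ge\delta$ and put $\omega_v=\exp(-A_{(v-\ell)^+})$. Since $1=\omega_v+\int_0^{(v-\ell)^+}w_u\,du$, Fubini's theorem gives
$$S_t=B_t+\int_0^{(t-\ell)^+}w_u\,(S_t-S_{u+\ell})\,du,\qquad B_t=\int_0^t\omega_v\,g(X_v)\,dv.\tag{6}$$
Moreover, $\omega_v\le e^{-(A_v-\ell)^+}$, so
$$\omega_v\le e^\ell e^{-A_v},\qquad\int_0^\infty\omega_v\mathbb 1_D(X_v)\,dv\le\ell+1.\tag{7}$$

**Lemma 3.** *For all $t>0$,*
$$V(2t)\le\sqrt2\,V(t)+\sup_{u\le t}\|B_u\|_2+\eta_\ell\,\sigma(t).\tag{8}$$
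*If $g$ is scalar and vanishes outside $D$, then for every $\gamma>1/2$,*
$$V(t)\le C_\gamma\,t^\gamma\|g(X_0)\|_2,\qquad t\ge1,\tag{9}$$
*where $C_\gamma$ does not depend on $g$.*

**Proof.** Let $\zeta=\int_{-t}^0g(X_v)\,dv$. By stationarity, $\|\zeta\|_2=\|S_t\|_2$ and
$$\|S_{2t}\|_2^2=2\|S_t\|_2^2+2\,\mathbb E\langle\zeta,S_t\rangle .$$
For $0\le u\le t-\ell$, Lemma 1, applied along a countable dense set of directions, gives
$$\mathbb 1_D(X_u)\,\big|\mathbb E[S_t-S_{u+\ell}\mid\mathcal F_u]\big|\le(U_u\Theta_\ell)\,\sigma(t).$$
By (6), the Cauchy–Schwarz inequality and $\int w_u\,du\le1$,
$$\mathbb E\langle\zeta,S_t\rangle\le\|\zeta\|_2\|B_t\|_2+\sigma(t)\int_0^\infty\mathbb E\big[w_u|\zeta|\,U_u\Theta_\ell\big]du\le\|\zeta\|_2\big(\|B_t\|_2+\eta_\ell\sigma(t)\big).$$
Hence $\|S_{2t}\|_2\le\sqrt2\|S_t\|_2+\|B_t\|_2+\eta_\ell\sigma(t)$. Taking suprema gives (8).

For (9), choose $\ell$ with $\sqrt2+\eta_\ell\le2^\gamma$. Here $\sigma=V$, and (7) gives $B_t^2\le(\ell+1)\int_0^tg(X_v)^2dv$. Thus
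$$V(2^{k+1})\le2^\gamma V(2^k)+C2^{k/2}\|g(X_0)\|_2,\qquad V(1)\le\|g(X_0)\|_2.$$
Since $\gamma>1/2$, iteration and the monotonicity of $V$ prove (9). ∎

The excess $t^{\gamma-1/2}$ in (9) concerns one direction at a time. The next lemma shows that it is not multiplied by the number of coefficients.

**Lemma 4.** *Let $j\ge m_0$. Let $G$ be the vector of functions $(-1)^b2^{-jb}\partial^\beta\varphi$, where $\varphi$ runs over the active scaling functions, or over the active wavelets, of level $j$. Put*
$$\theta=\mathbb EG(X_0),\qquad g=G-\pi_D^{-1}\theta\,\mathbb 1_D,\qquad N_j=2^{j(d-\kappa)}.$$
*For $\gamma>1/2$ and $T\ge1$,*
$$V(T)\le C\big(\sqrt{TN_j}+T^\gamma\big).\tag{10}$$
*For $0\le u\le T$ and every $\mathcal F_u$-measurable unit vector $e$, almost surely,*
$$\mathbb E\big[|S_T-S_u|\mid\mathcal F_u\big]\le C\big(\sqrt{TN_j}+T^\gamma\big),\qquad\mathbb E\big[|\langle e,S_T-S_u\rangle|\mid\mathcal F_u\big]\le C\big(\sqrt{N_j}+T^\gamma\big).\tag{11}$$

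**Proof.** The supports have diameter $O(2^{-j})$ and bounded overlap. Therefore $\int\langle e,G(x)\rangle^2dx\le C$ for $|e|=1$, and
$$|\langle G(x),G(y)\rangle|\le C2^{jd}\,\mathbb 1\{x,y\in D,\ |x-y|\le C2^{-j}\}.\tag{12}$$
Since $f$ is bounded on $D$, we obtain $|\theta|\le C$ and $\|\langle e,g(X_0)\rangle\|_2\le C$. By (9), $\sigma(t)\le Ct^\gamma$ for $t\ge1$.

Define $R_n\ge0$ by $R_n^2=\iint_{[n,n+1]^2}|\langle G(X_u),G(X_v)\rangle|\,du\,dv$. Use (12), and apply (H.3) at the earlier of the two times. This gives
$$\mathbb E[R_n^2\mid\mathcal F_n]\le CN_j\,\mathbb E[A([n,n+1])\mid\mathcal F_n]\le CN_j\,\mathbb E[H_n\mid\mathcal F_n].$$
As $R_n=R_nH_n$, the conditional Cauchy–Schwarz inequality yields $\mathbb E[R_n\mid\mathcal F_n]\le C\sqrt{N_j}\,\mathbb E[H_n\mid\mathcal F_n]$.

Put $\Xi_n=e^{-A_n}R_n$, which is $\mathcal F_{n+1}$-measurable. By (5),
$$\sum_{n\ge0}\mathbb E\,\Xi_n^2\le CN_j,\qquad\mathbb E\Big[\sum_{n\ge k}\Xi_n\ \Big|\ \mathcal F_k\Big]\le C\sqrt{N_j}.$$
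Consequently,
$$\mathbb E\Big(\sum_n\Xi_n\Big)^2=\sum_n\mathbb E\,\Xi_n^2+2\sum_k\mathbb E\Big[\Xi_k\,\mathbb E\Big(\sum_{n>k}\Xi_n\ \Big|\ \mathcal F_{k+1}\Big)\Big]\le CN_j.$$
By (7), $|B_t|\le e^\ell\sum_n\Xi_n+C$ for every $t$. Thus $\|B_t\|_2$ and $\mathbb E[|B_t|\mid\mathcal F_0]$ are at most $C\sqrt{N_j}$. Likewise, $V(1)\le\|R_0\|_2+C\le C\sqrt{N_j}$.

Now (8) gives
$$2^{-(k+1)/2}V(2^{k+1})\le2^{-k/2}V(2^k)+C2^{-k/2}\big(\sqrt{N_j}+2^{k\gamma}\big),$$
and summation proves (10).

Finally, (6) and (H.2) give
$$\mathbb E[|S_t|\mid\mathcal F_0]\le C\sqrt{N_j}+LV(t),\qquad\mathbb E[|\langle e,S_t\rangle|\mid\mathcal F_0]\le C\sqrt{N_j}+L\sigma(t)$$
for each fixed unit vector $e$. The second bound extends to $\mathcal F_0$-measurable $e$, by approximation with finitely valued vectors. A time shift gives (11). ∎

**Proof of Theorem 1.** Let $a_{m,k}=\int\phi_{m,k}\,\partial^\beta f$ for active $\phi_{m,k}$. Integration by parts gives $\mathbb E\hat a_{m,k}=a_{m,k}$. Apply Lemma 4 to the scaling functions of level $m$. Then
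$$(\hat a_{m,k}-Z_Ta_{m,k})_k=2^{mb}S_T/T.$$
By orthonormality, (1) and $Z_T\le1/\pi_D$,
$$\|\hat f^\beta_{T,m}-Z_T\partial^\beta f\|_K^2\le2^{2mb}|S_T|^2/T^2+C2^{-2m(s'-b)}.$$
Use (10) with $\gamma=(1+\varepsilon)/2$. For (2), take $\varepsilon=(d-\kappa)/(2s'+d-\kappa)$. ∎

**Proof of Theorem 2.** On $\{A_T=0\}$ the estimator vanishes on $K$, which gives the lower bound. Put $M=1+\sup_{0<t\le T}t^aQ(t)$. By (2), the upper bound will follow from
$$\operatorname{Var}Z_T\le CMT^{-a}.\tag{13}$$

We first show that
$$\mathbb Ee^{-A_t}\le CMt^{-a},\qquad0<t\le T.\tag{14}$$
This is trivial for bounded $t$. For large $t$, let $N=\lceil\log_2t\rceil$. Place intervals $J_1,\dots,J_N$ in $[0,t]$ from right to left, with $|J_n|=t/(4n^2)$, each followed by a gap of length $\ell_0$. We have
$$1=\sum_{n=1}^N\big(1-H(J_n)\big)\prod_{i<n}H(J_i)+\prod_{i\le N}H(J_i).$$
Multiply by $e^{-A_t}$ and apply (4) successively to $J_1,J_2,\dots$. This gives
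$$\mathbb Ee^{-A_t}\le\sum_{n=1}^N2^{1-n}\,Q\Big(\frac t{4n^2}\Big)+2^{-N}\le CMt^{-a},$$
which is (14).

Now take $g=\mathbb 1_D-\pi_D$. Then $|B_t|\le\ell+\int_0^te^{-A_v}dv$, and for $t\le T$,
$$\mathbb E\Big(\int_0^te^{-A_v}dv\Big)^2\le2\int_0^tv\,\mathbb Ee^{-A_v}dv\le CMt^{2-a}.$$
Choose $\gamma\in(1/2,1-a/2)$, and then $\ell$ with $\sqrt2+\eta_\ell\le2^\gamma$. By (8),
$$V(2t)\le2^\gamma V(t)+C\sqrt M\,t^{1-a/2},\qquad1\le t\le T.$$
Iteration from $V(1)\le1$ gives $V(T)\le C\sqrt M\,T^{1-a/2}$, which proves (13). Taking $a=\rho$ proves (3). ∎

**Proof of Theorem 3.** (i) Choose a closed ball of positive probability in the interior of $K$. Let $\Phi$ be a smooth diffeomorphism of $\mathbb R^d$ that is the identity outside a compact subset of this interior and maps the ball onto a very small ball. Since $f$ is bounded on $K$, we can arrange that the density $f_\Phi$ of $\Phi(X_0)$ differs from $f$.

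The process $\Phi(X)$ generates the same $\sigma$-fields as $X$, the map $\Phi$ is bi-Lipschitz, and $\Phi(D)=D$. Besov spaces are stable under such changes of variable and under smooth multipliers [24]. So $\Phi(X)$ satisfies (H.1)–(H.3).

The function $f-f_\Phi$ is nonzero and has compact support in the interior of $K$. Taking Fourier transforms shows that $\|\partial^\beta(f-f_\Phi)\|_K>0$. On $\{A_T=0\}$ the two observed paths coincide. The two risks therefore add up to at least $\frac12\|\partial^\beta(f-f_\Phi)\|_K^2\,Q(T)$.

(ii) Integrals over nonadjacent unit intervals are independent. By (12) and (H.3), the integrated variance of $\hat f^\beta_{T,m}$ is thus at most $C2^{2mb}N_m/T$, uniformly over the class. With (1), this gives the upper bound.

For the lower bound, put $n=\lceil(T+1)^{1/(2s+d-\kappa)}\rceil$, $h=1/(4n)$ and $a=h^s/2$. Divide $D$, up to a null set, into open cubes $I_k=x_k+(0,h)^d$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$ and $|\chi|\le1$, and put $\chi_k=\chi((\cdot-x_k)/h)$.

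For $\iota=\pm1$, choose a Borel map $\Gamma_{k,\iota}:[0,1)\to I_k$ that sends Lebesgue measure to the density $h^{-d}(1+\iota\chi_k)\mathbb 1_{I_k}$. The parameter is $z=(z_k)$, where $z_k=\pm1$ if $I_k\subset K$ and $z_k=0$ otherwise.

Take a Poisson process on $\mathbb R$ of rate $h^{-\kappa}$. Independently, give each point a uniform phase $\vartheta\in[0,1)$ and a label $(k,\iota)$, drawn with probability $h^d(1+\iota z_ka)/2$. Let $\tau$ be the last point not after $t$. If $t-\tau<h^\kappa$, use the marks of $\tau$ to set
$$X_t=\Gamma_{k,\iota}\big(\vartheta+h^{-\kappa}(t-\tau)\bmod1\big).$$
Otherwise, let $X_t$ have coordinates $2+|W^i_t-W^i_{t-1}|$, where $W$ is an independent two-sided Brownian motion.

This process is stationary and 1-dependent, with $\pi_D=1-e^{-1}$. On $D$, its density is
$$f_z=(1-e^{-1})\Big(1+a\sum_kz_k\chi_k\Big).$$
The perturbation has $r$th modulus of smoothness at most $Ch^s\min\{1,(t/h)^r\}$ at step $t$. Its Besov norm is therefore bounded, and (H.1) holds uniformly.

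To check (H.3), condition on all marked points and Brownian increments up to time 0, and consider a ball of radius $u$. The episode in progress runs through at most one period of $\Gamma_{k,\iota}$. It spends at most $h^\kappa\min\{1,C(u/h)^d\}\le Cu^\kappa$ in the ball. Episodes starting in $(0,1]$ contribute at most $C\min\{1,u^d\}\le Cu^\kappa$ in mean.

The observation is a function of the marked points in $[-1,T]$ and of $W$. Flipping one $z_k$ exchanges two Poisson means $\nu(1\pm a)$, where $\nu=(T+1)h^{d-\kappa}/2$. The Kullback divergence is at most
$$2\nu a\log\frac{1+a}{1-a}\le8\nu a^2=(T+1)h^{2s+d-\kappa}\le1.$$
So the total variation distance is at most $2^{-1/2}$. The flip changes $\partial^\beta f_z$ only on $I_k$, by a function of squared norm $ca^2h^{d-2b}$. There are $(2h)^{-d}$ free signs. Assouad's lemma [25, Chapter 2] gives the lower bound $ca^2h^{-2b}\asymp T^{-\rho}$. ∎

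For Theorem 4 we need a standard John–Nirenberg inequality; see [26]. We include its proof.

**Lemma 5.** *Let $(M_t)_{t_0\le t\le T}$ be an adapted vector process with $M_{t_0}=0$ and uniformly Lipschitz paths. Suppose that $\mathbb E[|M_T-M_u|\mid\mathcal F_u]\le\Lambda$ for each $u$, where $\Lambda>0$ is a constant. Then $\mathbb P(\sup_t|M_t|>5k\Lambda)\le2^{-k}$ for every integer $k\ge1$.*

**Proof.** Take a finite grid, containing both endpoints, between whose consecutive points $M$ moves by at most $\Lambda$. For grid-valued stopping times $\tau\le\tau'$, comparison with $M_T$ gives $\mathbb E[|M_{\tau'}-M_\tau|\mid\mathcal F_\tau]\le2\Lambda$.

Let $\tau_0=t_0$, and let $\tau_{i+1}$ be the first later grid time at which $|M_t-M_{\tau_i}|\ge4\Lambda$. Given $\mathcal F_{\tau_i}$, this time exists with probability at most $1/2$, and the displacement is then at most $5\Lambda$. If $\tau_k$ does not exist, then $\sup_t|M_t|\le5k\Lambda$. ∎

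**Proof of Theorem 4.** Apply Lemma 4 to $G_j$ with $\gamma=(1+\varepsilon)/2$, and write $\theta_j$ and $S^j$ for the corresponding objects. By (1), $|\theta_j|\le C2^{-js'}$. The definition of $t^*$ gives
$$Y_j^+=Z_T\theta_j+S_T^j/T,\qquad Y_j^-=(2S^j_{t^*}-S^j_T)/T.$$
Put $M_j=\sup_{t\le T}|S_t^j|/T$. By (11) and Lemma 5,
$$\mathbb EM_j^2\le C(N_j+T^\varepsilon)/T.$$

For integers $0\le n\le T$, let $e_{j,n}$ be the direction of $\int_0^nG_j(X_t)\,dt$, or a fixed unit vector if this integral vanishes. Let $\Omega_T$ be the event that
$$|\langle e_{j,n},S_T^j-S_n^j\rangle|\le T\lambda_j/32$$
for all such $n$ and all $m_0\le j\le2\log_2T$. By (11), Lemma 5 and $N_j\le2^{jd}$,
$$\mathbb P(\Omega_T^c)\le CT(\log T)\,e^{-c(\log T)^2}.$$
The loss is always bounded by a fixed power of $T$, so $\Omega_T^c$ contributes negligibly.

Let $\Delta_j=|Y_j^+\mathbb 1\{j\text{ is kept}\}-Z_T\theta_j|$. We claim that, for large $T$,
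$$\Delta_j\le C\min\{|\theta_j|,\ M_j+\lambda_j\}\quad\text{on }\Omega_T.\tag{15}$$
If $j$ is not kept, then $\Delta_j=Z_T|\theta_j|\le M_j+2|Y_j^-|+\lambda_j\le7M_j+\lambda_j$, and (15) holds.

If $j$ is kept, then $\Delta_j\le M_j$. Put $y=|Y_j^+|>\lambda_j$, $P_1=(Y_j^++Y_j^-)/2$ and $P_2=(Y_j^+-Y_j^-)/2$. Since $|Y_j^-|\le y/2$,
$$|P_1|,|P_2|\le\tfrac34y,\qquad\langle P_1,P_2\rangle\ge\tfrac3{16}y^2.$$
Let $n=\lfloor t^*\rfloor$. For large $T$, we have, up to errors of norm at most $C2^{jd/2}/T\le\lambda_j/64$,
$$P_1\approx\frac1T\int_0^nG_j(X_t)\,dt,\qquad P_2\approx\frac{Z_T\theta_j}2+\frac{S_T^j-S_n^j}T .$$
The first of these approximants has direction $e_{j,n}$ and norm at most $y$. On $\Omega_T$, therefore,
$$\tfrac3{16}y^2\le y\Big(\tfrac12Z_T|\theta_j|+\tfrac1{32}\lambda_j+\tfrac2{64}\lambda_j\Big)\le y\Big(\tfrac12Z_T|\theta_j|+\tfrac1{16}y\Big).$$
Hence $y\le4Z_T|\theta_j|$ and $\Delta_j\le5Z_T|\theta_j|$. This proves (15).

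Let $2^m\asymp T^{1/(2s'+d-\kappa)}$. The assumptions give $2s'+d-\kappa>\max\{\kappa,d-\kappa\}\ge1/2$. Thus, for large $T$,
$$m\le2\log_2T,\qquad2^{m\kappa}(\log T)^4\le T,\qquad T^\varepsilon(\log T)^5\le N_m.$$
By (10), the scaling coefficients of level $m_0$ contribute $O(T^{\varepsilon-1})=O(T^{-\rho})$. By (15) and (1), the wavelet levels contribute at most
$$C\sum_{j=m_0}^m2^{2jb}\Big(\frac{N_j+T^\varepsilon}T+\lambda_j^2\Big)+C\sum_{j>m}2^{-2j(s'-b)}\le C\,\frac{2^{2mb}N_m}T+C2^{-2m(s'-b)}.$$
This is $O(T^{-\rho})$, which proves (2) for $\tilde f_T^\beta$. The equivalence (3) follows from (13) and the fact that $\tilde f_T^\beta$ vanishes on $K$ when $A_T=0$. ∎

**Proof of Proposition 1.** We use coupling by change of measure, as in [27]. Given a past $x$, the future has the law $P^x$ of the weak solution with that past, which is unique by Girsanov's theorem.

Let $x,y$ be two pasts with $x(0),y(0)\in D$. Under $P^y$, put
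$$\bar X_t=X_t+(1-t)^+\big(x(0)-y(0)\big),\qquad t\ge0.$$
Then $\bar X=X$ from time 1 on. The process $\bar X$ solves the equation with past $x$, up to an additional adapted drift. That drift is bounded by $2\|\mu\|_\infty+\operatorname{diam}D$ on $[0,1]$, and by $v(t-1)$ afterwards. The integral of its squared norm is at most
$$I=(2\|\mu\|_\infty+\operatorname{diam}D)^2+\int_0^\infty v(t)^2dt .$$
The Girsanov density that removes it has second moment at most $e^I$. Hence $|P^x\xi|^2\le e^IP^y(\xi^2)$ for every functional $\xi$ of the path from time 1 on. Averaging over $y$, conditionally on $X_0\in D$, gives (H.2) with $\delta=1$ and $L^2=e^I/\pi_D$.

By Girsanov's theorem on $[0,1]$, the left side of (H.3) is at most $C\|\int_0^1\mathbb 1\{|W_t-W_0|\le h\}dt\|_2$. By the Markov property of $W$, this is at most $C\int_0^1\min\{1,h^dt^{-d/2}\}\,dt$. We conclude by taking $\alpha=2$ in the bound
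$$\int_0^1\min\{1,h^dt^{-d/\alpha}\}\,dt\le\int_0^\infty\min\{1,h^dt^{-d/\kappa}\}\,dt=Ch^\kappa,\tag{16}$$
valid for $0<\kappa\le\alpha$ and $\kappa<d$. ∎

**Proof of Proposition 2.** Given $\mathcal G_0$, with $X_0=x$, the variable $X_{-t}$ has density $f(y)p_t(y,x)/f(x)$. For $\xi\in L^2(\mathcal F_{-\delta})$, the Markov property gives
$$\mathbb E[\xi\mid\mathcal G_0]=\int\mathbb E[\xi\mid X_{-\delta}=y]\,\frac{p_\delta(y,X_0)}{f(X_0)}\,f(y)\,dy.$$
The Cauchy–Schwarz inequality proves (i). Under the assumptions of (ii), part (i) applies with $\delta=1$. Moreover, for $x,y\in D$ the above conditional density is at most $Ct^{-d/\alpha}$, so (16) gives (H.3). ∎

**Proof of Corollary 1.** Put $E_\beta=\hat f_T^\beta-Z_T\partial^\beta f$ and $E_0=\hat f^0_T-Z_Tf$. By Theorem 1, both have $L^2(K)$ norm $O_{\mathbb P}(T^{-\rho/2})$.

A combination of basis functions of level $j$ has supremum at most $C2^{jd/2}$ times the Euclidean norm of its coefficients. By (1) and (10), $\partial^\beta f$ is therefore bounded on $K$, and $\sup_K|E_0|=O_{\mathbb P}(2^{-m(s'-d/2)})=o_{\mathbb P}(1)$. Since $Z_T\to1$, we have $\inf_K\hat f_T^0\ge\frac12\inf_Kf$ with probability tending to one. The result follows from the identity
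$$\frac{\hat f_T^\beta}{\hat f_T^0}-\frac{\partial^\beta f}f=\frac{fE_\beta-(\partial^\beta f)E_0}{f\,\hat f_T^0}.\qquad∎$$
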